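\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{The memory cost of symmetric and asymmetric\\ quantum hypothesis testing}
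\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ copies of a finite-dimensional quantum system, all in the state $\rho$ or all in the state $\sigma$, arrive one at a time. Everything carried from one copy to the next, classical or quantum, must fit into a memory of dimension $m$. We study how large $m$ has to be in $s$-hypothesis testing, the interpolation between the asymmetric and symmetric settings introduced by Salzmann and Datta. Our main construction is a quantum counterpart of the running log-likelihood ratio. If $m/n\to\infty$, a single protocol retains the optimal error exponent $\xi_s(\rho\|\sigma)$ for every $s>0$, so that $s$ may be chosen after the last copy has gone. Thus $\log_2 n+\omega(1)$ qubits suffice for the quantum Chernoff bound and the Hoeffding trade-off curve, in every fixed dimension. For distinct states with the same support this threshold is optimal, since every one of these exponents is zero when $m/n\to0$. For such states, and $\log^*n\ll m\ll n$, the optimal error is $\exp(-(1+o(1))\sqrt{\kappa nm/s})$, where $\kappa$ depends only on the states. At the asymmetric endpoint their memory threshold is exponentially smaller: it lies at $m\asymp\log n$.
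\end{abstract}

\section{Introduction}

In binary quantum hypothesis testing a system with Hilbert space $\cH$, $\dim\cH=d<\infty$, is prepared in one of two known states $\rho$ and $\sigma$. A test $0\le\Lambda\le\1$ has type I error $\alpha(\Lambda)=\Tr(\1-\Lambda)\rho$ and type II error $\beta(\Lambda)=\Tr\Lambda\sigma$. The \emph{asymmetric setting} concerns $\beta_\eps(\rho\|\sigma)$, the least type II error among tests with $\alpha(\Lambda)\le\eps$. For $n$ copies and $\eps\in(0,1)$ its exponential decay rate is the relative entropy $D(\rho\|\sigma)$ \cite{HP,ON}. In the \emph{symmetric setting} the two errors count equally, and the rate is the quantum Chernoff divergence \cite{Aud,NS}.

Salzmann and Datta \cite{SD} joined the two settings by \emph{$s$-hypothesis testing}. For $s>0$ its error is
\[
Q^{(s)}(\rho\|\sigma)=\min\{\beta(\Lambda)\mid \alpha(\Lambda)\le\beta(\Lambda)^s,\ 0\le\Lambda\le\1\}.
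\]
Write $Z_\nu(\rho\|\sigma)=\Tr\rho^\nu\sigma^{1-\nu}$, and let $\log$ denote the natural logarithm. They showed that
\begin{equation}\label{eq:xi}
\lim_{n\to\infty}\frac{-\log Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})}{n}
=\xi_s(\rho\|\sigma):=\sup_{0<\nu<1}\frac{-\log Z_\nu(\rho\|\sigma)}{1-\nu+s\nu}.
\end{equation}
Here $\xi_1$ is the Chernoff divergence, $\xi_s\to D$ as $s\to0$, and the points $(s\xi_s,\xi_s)$ trace the quantum Hoeffding curve \cite{Hay,Nag}.

These rates assume that all $n$ copies can be measured together. If the copies arrive one at a time, something has to be stored. Classically it is enough to keep a rounded running sum of log-likelihood ratios. This counter has $O(n)$ states at any fixed precision, whatever the size of the alphabet, and the same counter serves every $s$. For noncommuting states it is not clear what should be added up. This leads to the question of this paper: \emph{how much must be remembered about a stream of quantum systems in order to test it optimally, and how does the answer depend on $s$?}

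An \emph{$(n,m)$-protocol} consists of Hilbert spaces $M_0,\dots,M_n$ of dimension at most $m$, an initial state on $M_0$, and quantum channels $\cE_t$ from $M_{t-1}\otimes\cH$ to $M_t$. The channel $\cE_t$ consumes the $t$-th copy. The channels may depend on $\rho,\sigma,n,t$, and their complexity is not restricted. There is no free classical register: any measurement outcome that is kept must be kept in $M_t$. We write $\omega_\rho$ and $\omega_\sigma$ for the final state of the memory under the two hypotheses, and define
\[
Q^{(s)}_{n,m}=\inf Q^{(s)}(\omega_\rho\|\omega_\sigma),\qquad
\beta_{\eps,n,m}=\inf\beta_\eps(\omega_\rho\|\omega_\sigma),
\]
with infima over all $(n,m)$-protocols.

The closest earlier work is that of Blume-Kohout, Croke and Zwolak \cite{BCZ}. They showed that one qubit of memory suffices for two pure states. For mixed states they used the sequential Schur transform \cite{BCH}, which takes $O(d^2\log n)$ qubits, and they argued informally that logarithmic memory is needed for exactly optimal discrimination. The classical theory of testing with finite memory goes back to Cover and Hellman \cite{Cov,HC}; see \cite{BOS} for a survey. Tay, Tsitsiklis and Win \cite{TTW} proved subexponential decay of the error with a one-bit classical memory. Wang \cite{Wang} proved that deterministic worst-case approximate counting needs $\Omega(n)$ classical states. Classical lower bounds do not automatically extend to quantum memories: Aaronson and Drucker \cite{AD} showed that quantum automata escape the Hellman--Cover limit on sensitivity to the bias of a coin.

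\subsection*{Main results and layout of the paper}

\begin{itemize}
\item Our main result is that optimal quantum error exponents can be retained in a memory of essentially the size of the classical counter, and that for states with equal supports no memory of smaller order will do.

\begin{theorem}\label{thm:main}
Let $\rho,\sigma$ be states on $\cH$.
\begin{enumerate}
\item[(i)] If $m=m(n)$ satisfies $m/n\to\infty$, there is a sequence of $(n,m)$-protocols, independent of $s$, such that
\[
\lim_{n\to\infty}\frac{-\log Q^{(s)}(\omega_\rho\|\omega_\sigma)}{n}=\xi_s(\rho\|\sigma)\qquad\text{for all }s>0 .
\]
\item[(ii)] If $\rho$ and $\sigma$ have the same support, then for all $n,m\ge1$ and $s>0$,
\[
-\log Q^{(s)}_{n,m}\le\sqrt{\frac{\cA(\rho,\sigma)\,nm+\pi^2/3}{s}},
\]
where $\cA(\rho,\sigma)<\infty$ is defined in \eqref{eq:area}. In particular the error exponent is zero if $m/n\to0$.
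\end{enumerate}
\end{theorem}

Part (ii) is proved in Section~\ref{sec:area} and part (i) in Section~\ref{sec:counter}. The support assumption in (ii) is necessary. If the supports differ, some single-copy measurement outcome is possible under only one hypothesis, and one bit recording whether it has occurred gives a positive exponent.

\item Below the threshold the dependence on $s$ is the same for all states: the Hoeffding curve is replaced by a hyperbola. Let $\log^*$ denote the iterated logarithm.

\begin{theorem}\label{thm:below}
Let $\rho\ne\sigma$ have the same support. There is a constant $\kappa\in(0,\cA(\rho,\sigma)]$, depending only on $\rho$ and $\sigma$, such that for every fixed $s>0$,
\[
-\log Q^{(s)}_{n,m}=(1+o(1))\sqrt{\kappa nm/s}
\]
whenever $n\to\infty$, $m/\log^*n\to\infty$ and $m/n\to0$.
\end{theorem}

This is proved in Section~\ref{sec:below}. We do not obtain a closed formula for $\kappa$, or the exact exponent when $m$ is a fixed multiple of $n$.

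\item Although $\xi_s$ is continuous at $s=0$, the memory cost is not. It falls from about $\log_2n$ qubits to about $\log_2\log n$ qubits.

\begin{theorem}\label{thm:stein}
Let $\rho\neq\sigma$ have the same support and let $\eps\in(0,1)$. If $m/\log n\to\infty$, then $-\frac1n\log\beta_{\eps,n,m}\to D(\rho\|\sigma)$. Conversely, there is $C=C(\rho,\sigma,\eps)$ such that $-\log\beta_{\eps,n,m}\le Cnm/\log n$ for all $n\ge2$ and $m\ge1$.
\end{theorem}

This is proved in Appendix~\ref{app:stein}.
\end{itemize}

We use two simple facts about $Q^{(s)}$. The first is
\begin{equation}\label{eq:minimax}
Q^{(s)}=\min_{0\le\Lambda\le\1}\max\{\alpha(\Lambda)^{1/s},\beta(\Lambda)\}.
\end{equation}
Indeed, a test with $\alpha>\beta^s$ can be moved linearly towards $\1$ until $\alpha=\beta^s$, and this does not increase $\alpha$. The second is
\begin{equation}\label{eq:QZ}
Q^{(s)}\le q:=Z_\nu^{\,1/(1-\nu+s\nu)}\qquad(0<\nu<1).
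\end{equation}
By \cite{Aud}, for every $\lambda>0$ some test satisfies $\alpha+\lambda\beta\le\lambda^{1-\nu}Z_\nu$. For $q>0$ the choice $\lambda=q^{s-1}$ gives $\alpha\le q^s$ and $\beta\le q$, so \eqref{eq:minimax} applies. For $q=0$ the states are orthogonal.

\section{A divergence with a memory-dependent chain rule}\label{sec:area}

The curve $s\mapsto(-s\log Q^{(s)},-\log Q^{(s)})$ bounds the region of attainable pairs $(-\log\alpha,-\log\beta)$. For exponentially small errors this region must have area of order $n^2$. We introduce a smooth substitute for the area and show that each copy increases it by at most $O(m)$. The argument is related to Wang's potential function for deterministic counting \cite{Wang}, and to the length-times-width bound of Moore and Shannon for relay networks \cite{MS}.

For positive semidefinite operators with the same support, let $A:B=(A^{-1}+B^{-1})^{-1}$ be their parallel sum, with inverses taken on the support. We use the standard facts \cite{AnDu,Ando} that $A:B\le A$, that $A:B\le B$, and that $\cE(A:B)\le\cE(A):\cE(B)$ for every channel $\cE$. Let $\theta(\ell)=1/(1+e^{-\ell})$. For states $\omega,\tau$ with the same support, define
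\begin{equation}\label{eq:area}
F_{\omega,\tau}(\ell)=\Tr\big(\omega:e^\ell\tau\big),\qquad
\cA(\omega,\tau)=\int_{-\infty}^\infty\log\frac{\theta(\ell)}{F_{\omega,\tau}(\ell)}\,d\ell .
\end{equation}
Equality of supports is preserved by channels and by tensor products. The facts above show that $F$ does not decrease under channels, and that every test satisfies
\begin{equation}\label{eq:Ftest}
F_{\omega,\tau}(\ell)\le\Tr(\1-\Lambda)\omega+e^\ell\Tr\Lambda\tau .
\end{equation}

Diagonalising $\tau^{-1/2}\omega\tau^{-1/2}$ gives linearly independent unit vectors $v_i$ and strictly positive probability vectors $p,q$ with $\omega=\sum_ip_i\kb{v_i}$ and $\tau=\sum_iq_i\kb{v_i}$. This is Matsumoto's reverse test \cite{Mat}. For any such decomposition the parallel sum can be computed term by term, so
\begin{equation}\label{eq:atoms}
F_{\omega,\tau}(\ell)=\sum_{i=1}^{\operatorname{rank}\omega}p_i\,\theta(\ell-\ell_i),\qquad \ell_i=\log\frac{p_i}{q_i}.
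\end{equation}
Taking the tensor product of two decompositions gives
\begin{equation}\label{eq:conv}
F_{\omega\otimes\rho,\,\tau\otimes\sigma}(\ell)=\sum_ip_i\,F_{\rho,\sigma}(\ell-\ell_i).
\end{equation}

\begin{lemma}[General properties of $\cA$]\label{lem:area}
Let $(\omega,\tau)$ and $(\rho,\sigma)$ each be a pair of states with the same support.
\begin{enumerate}
\item We have $0\le\cA(\omega,\tau)<\infty$ and $\cA(\omega,\omega)=0$, and $\cA$ does not increase under channels.
\item If $\operatorname{rank}\omega\le m$, then $\cA(\omega\otimes\rho,\tau\otimes\sigma)\le\cA(\omega,\tau)+m\,\cA(\rho,\sigma)$.
\item If a test of $\omega$ against $\tau$ has $\alpha\le e^{-a}$ and $\beta\le e^{-b}$ with $a,b\ge0$, then $ab\le\cA(\omega,\tau)+\pi^2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F_{\omega,\omega}=\theta$. Monotonicity of $F$ under the trace gives $F_{\omega,\tau}\le\theta$, so the integrand in \eqref{eq:area} is nonnegative. Since $\sum_ip_i=\sum_ip_ie^{-\ell_i}=1$, formula \eqref{eq:atoms} gives
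\begin{equation}\label{eq:tails}
F_{\omega,\tau}(\ell)=\theta(\ell)\big(1+O(e^{-|\ell|})\big)\qquad(|\ell|\to\infty).
\end{equation}
Together with the monotonicity of $F$, this proves the first statement.

By \eqref{eq:atoms} and \eqref{eq:conv},
\[
\log\frac{F_{\omega,\tau}(\ell)}{F_{\omega\otimes\rho,\tau\otimes\sigma}(\ell)}
\le\max_i\log\frac{\theta(\ell-\ell_i)}{F_{\rho,\sigma}(\ell-\ell_i)}
\le\sum_i\log\frac{\theta(\ell-\ell_i)}{F_{\rho,\sigma}(\ell-\ell_i)} .
\]
There are at most $m$ terms, and integration gives the second statement.

For the third, \eqref{eq:Ftest} bounds the integrand in \eqref{eq:area} from below by
\[
\min\{\ell,0\}+\min\{a,b-\ell\}-\log(1+e^{-|\ell|})-\log(1+e^{-|\ell+a-b|}).
\]
Integrate over $[-a,b]$. The first two terms give $ab$, and each of the two logarithms has integral $\pi^2/6$ over the whole line.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
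The first two statements of Lemma~\ref{lem:area} give $\cA(\omega_\rho,\omega_\sigma)\le nm\,\cA(\rho,\sigma)$ for every $(n,m)$-protocol. Apply the third with $b=-\log Q^{(s)}(\omega_\rho\|\omega_\sigma)$ and $a=sb$.
\end{proof}

\section{A quantum counter for $s$-hypothesis testing}\label{sec:counter}

The quantities $Z_\nu$ involve three kinds of data: eigenvalues $e^{-x}$ of the first state, eigenvalues $e^{-y}$ of the second, and the overlaps of the corresponding eigenspaces. The relevant integer values of $x$ and $y$ range up to $O(n)$, so there is no room for a register holding both. Our memory has one basis vector for each $x$ and one for each $y$, and it stores the overlaps in the inner products between them. Copies are added to it in blocks. The main task is to perform one addition with a loss that does not depend on the size of the memory.

We first describe the channels that we use. A \emph{graded space} is a finite-dimensional Hilbert space with two increasing chains of subspaces $(U_x)_{x\in\mathbb Z}$ and $(W_y)_{y\in\mathbb Z}$, which are zero for negative indices and equal to the whole space for large ones. We use the same letters for the orthogonal projections and put
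\[
u_x=U_x-U_{x-1},\quad w_y=W_y-W_{y-1},\quad X=\sum_xx\,u_x,\quad Y=\sum_yy\,w_y .
\]
A tensor product is graded by the spectral subspaces of $X\otimes\1+\1\otimes X'$ and $Y\otimes\1+\1\otimes Y'$.

Let $\cK,\cK'$ be graded and let $\cF$ be an auxiliary space. An operator $K:\cK\to\cK'\otimes\cF$ is \emph{graded} if $KU_x\subseteq U'_x\otimes\cF$ and $KW_y\subseteq W'_y\otimes\cF$ for all $x,y$. A channel $\cE$ is graded if it has a graded Stinespring isometry. In that case $\cE^\dagger(U_x')\ge U_x$. Since $e^X=\1+\sum_{x\ge0}(e^{x+1}-e^x)(\1-U_x)$, and likewise for $Y$, it follows that
\begin{equation}\label{eq:moment}
\cE^\dagger(e^{X'})\le e^X,\qquad \cE^\dagger(e^{Y'})\le e^Y .
\end{equation}

An operator $A$ defined on $\cK$ has \emph{type} $(x,y)$ if it vanishes on $U_{x-1}+W_{y-1}$. It then also has every coordinatewise smaller type. Types add under tensor products. If $A$ has type $(x,y)$ and $v\in U'_x\cap W'_y$, then $v\otimes A:h\mapsto v\otimes Ah$ is graded.

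To construct a graded channel it is enough to reproduce the overlaps on a prescribed set of indices. The next lemma uses the idea behind the decomposition of positive matrices with a chordal sparsity pattern \cite{AHMR}.

\begin{lemma}[Completion]\label{lem:complete}
Let $\cY\subset\N_0^2$ be finite, and suppose that $U_x'\cap W_y'\ne0$ for all $(x,y)\in\N_0^2\setminus\cY$. Suppose that $K:\cK\to\cK'\otimes\cF$ is graded, $\|K\|\le1$, and
\begin{equation}\label{eq:pattern}
U_x(\1-K^\dagger K)W_y=0\qquad\text{for all }(x,y)\in\cY .
\end{equation}
Then there is a graded channel from $\cK$ to $\cK'$.
\end{lemma}

\begin{proof}
Let $R=(\1-K^\dagger K)^{1/2}$. For $x\ge0$ let $P_x$ project onto $RU_x\ominus RU_{x-1}$, and let $y(x)$ be the least $y\ge0$ with $(x,y)\notin\cY$. By \eqref{eq:pattern}, the subspaces $RU_x$ and $RW_{y(x)-1}$ are orthogonal. Hence $P_xR$ has type $(x,y(x))$. Choose unit vectors $v_x\in U'_x\cap W'_{y(x)}$. The operator $K_0=\sum_xv_x\otimes P_xR$ is graded, and $K_0^\dagger K_0=\sum_xRP_xR=R^2$. So $h\mapsto Kh\oplus K_0h$ is a graded isometry into $\cK'\otimes(\cF\oplus\cK)$.
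\end{proof}

\paragraph{The blocks.} Assume that $\rho\sigma\ne0$. Then $Z_\nu(\rho\|\sigma)$ is a nonempty positive combination of exponentials in $\nu$. So $\psi(\nu)=-\log Z_\nu(\rho\|\sigma)$ is concave, and there is an integer $C_0\ge1$ with $0\le\psi\le C_0$ and $|\psi'|\le C_0$ on $(0,1)$. Fix a block length $k\ge3$, and put
\[
L=C_0k^2,\qquad J=[1/k,1-1/k],\qquad g(x,y)=\max_{\nu\in J}\big[k\psi(\nu)-\nu x-(1-\nu)y\big].
\]

By Schur--Weyl duality, for every $l$ there is a channel $\mathcal C_l$ from $\cH^{\otimes l}$ to a space of dimension at most $(l+1)^{d^2}$, and a channel $\mathcal D_l$ in the other direction, with $\mathcal D_l\mathcal C_l(\tau^{\otimes l})=\tau^{\otimes l}$ for all states $\tau$. The first discards the permutation registers and the second restores them. As in \cite{BCZ}, the updates $\mathcal C_{l+1}\circ(\mathcal D_l\otimes\mathrm{id})$ collect $k$ successive copies in a space $\cB$ of dimension at most $D_k=(k+1)^{d^2}$. Call the resulting states $\hat\rho$ and $\hat\sigma$. Data processing in both directions gives $Z_\nu(\hat\rho\|\hat\sigma)=e^{-k\psi(\nu)}$.

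Grade $\cB$ by $X=\min\{\lfloor-\log\hat\rho\rfloor,L\}$ and $Y=\min\{\lfloor-\log\hat\sigma\rfloor,L\}$, with the value $L$ on the kernels. Then
\begin{equation}\label{eq:block}
\Tr\hat\rho\,e^X\le D_k,\qquad\Tr\hat\sigma\,e^Y\le D_k,\qquad\|U_xW_y\|\le2e^{-g(x,y)/2}\quad(x,y\ge0).
\end{equation}
For $x,y<L$ the last bound follows from $Z_\nu(\hat\rho\|\hat\sigma)\ge e^{-1-\nu x-(1-\nu)y}\Tr U_xW_y$. Otherwise $g(x,y)\le0$ and it is trivial.

We next expand the identity on $\cB$ in operators of controlled type. Orthogonalising eigenspaces of two states against each other is a device also used by Li \cite{Li}. From now on $i$ and $j$ range over the elements of $\{0,\dots,L\}$ for which the projections $u_i$ and $w_j$ of $\cB$ are nonzero.

\begin{lemma}\label{lem:block}
There are operators $A_i,B_j,\Gamma_{ij}$ on $\cB$ with
\[
\1=\sum_{i,j}A_i^\dagger\Gamma_{ij}B_j,\qquad\|A_i\|,\|B_j\|\le1,\qquad\|\Gamma_{ij}\|\le8e^{-g(i,j)/2}.
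\]
Moreover, $A_i$ has a type $(i,j_i)\in\N_0^2$ and $B_j$ has a type $(i_j,j)\in\N_0^2$ at which $g\le2\log(8(L+1))$.
\end{lemma}

\begin{proof}
Let $\eta=1/(4(L+1))$, and let $j_i$ be the least integer $y$ with $\|U_iW_y\|>\eta$. The bound on $g(i,j_i)$ follows from \eqref{eq:block}. Let $\Pi_i$ project onto $U_{i-1}+W_{j_i-1}$, and put $A_i=u_i(\1-\Pi_i)$, which has type $(i,j_i)$. For $h\in U_{i-1}$ and $h'\in W_{j_i-1}$,
\[
\|u_i(h+h')\|\le\eta\|h'\|,\qquad\|h+h'\|\ge\|(\1-U_{i-1})h'\|\ge\|h'\|/2 .
\]
Thus $\|u_i\Pi_i\|\le2\eta$, and $A=\sum_iA_i$ satisfies $\|A-\1\|\le1/2$. Hence $\|A^{-1}\|\le2$. Also $A_i=u_iA$, and $A$ maps every $U_i$ into itself, so $A^{-1}$ does too. Define $B_j$ and $B$ in the same way with the two chains exchanged.

Set $\Gamma_{ij}=(A^{-1}u_i)^\dagger(B^{-1}w_j)$. Then $\sum_{i,j}A_i^\dagger\Gamma_{ij}B_j=(A^{-1}A)^\dagger(B^{-1}B)=\1$. The ranges of $A^{-1}u_i$ and $B^{-1}w_j$ lie in $U_i$ and $W_j$, so $\|\Gamma_{ij}\|\le4\|U_iW_j\|$. Now use \eqref{eq:block}.
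\end{proof}

\paragraph{The counter.} Let $N\ge1$ be the number of blocks. Put
\begin{equation}\label{eq:Delta}
P=1+L^2+2k(L+1)(6k+1),\qquad\Delta=2\log\big(128\,k(L+1)^2P\big).
\end{equation}
The number $\Delta=O(\log k)$ is the loss allowed in one addition. It does not depend on $N$. For $t=0,\dots,N$ and real $x,y$ define
\begin{equation}\label{eq:ct}
c_t(x,y)=\max_{\nu\in J}\big[t(k\psi(\nu)-\Delta)-\nu x-(1-\nu)y-N\nu^2\big].
\end{equation}
The last term makes the maximiser vary slowly. In each variable $c_t$ decreases at a rate between $1/k$ and $1$, and
\begin{equation}\label{eq:sub}
c_{t+1}(x+x',y+y')\le c_t(x,y)+g(x',y')-\Delta .
\end{equation}
Let $\cY_t=\{(x,y)\in\N_0^2: c_t(x,y)>0\}$. This set is closed under decreasing either coordinate within $\N_0^2$, and it is contained in $\{x+y<NL\}$. Let $\bar y(x)$ be the least $y\in\N_0$ with $(x,y)\notin\cY_t$, and define $\bar x(y)$ symmetrically.

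The counter $\cM_t$ has a basis of unit vectors $v$, each with a \emph{label} $(x_v,y_v)\notin\cY_t$:
\[
e_x\ \text{ with label }(x,\bar y(x))\quad(0\le x\le\bar x(0)),\qquad
f_y\ \text{ with label }(\bar x(y),y)\quad(0\le y\le\bar y(0)).
\]
The $e_x$ are orthonormal, the $f_y$ are orthonormal, and
\[
\ip{e_x}{f_y}=G_t(x,y):=\begin{cases}\frac1{6k}\,e^{-c_t(x,y)/2},&(x,y)\in\cY_t,\\0,&\text{otherwise.}\end{cases}
\]
Each row and column of $G_t$ sums to at most $\frac1{6k}(1-e^{-1/(2k)})^{-1}\le\frac12$. So the Gram matrix of the basis lies between $\frac12\1$ and $\frac32\1$, and it defines an inner product. We grade $\cM_t$ by $U_x=\operatorname{span}\{v:x_v\le x\}$ and $W_y=\operatorname{span}\{v:y_v\le y\}$. It has the following properties.
\begin{enumerate}
\item[(a)] The labels lie in $[0,NL]^2$, and $\dim\cM_t\le2(NL+1)$. At most $2k$ basis vectors share a first label, and at most $2k$ share a second label. Indeed, $\bar x(y)=x\ge1$ forces $-1<c_t(x,y)\le0$, which holds for at most $k$ values of $y$, and only one $f_y$ has first label $0$.
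\item[(b)] If $(x,y)\in\N_0^2\setminus\cY_t$, then $e_{\min\{x,\bar x(0)\}}\in U_x\cap W_y$.
\item[(c)] Suppose that $(x_v,y_{v'})\in\cY_t$. Then $\ip v{v'}=G_t(x_v,y_{v'})$ if $v$ is an $e$-vector and $v'$ is an $f$-vector, and $\ip v{v'}=0$ otherwise. Indeed, $v\ne v'$ because labels lie outside $\cY_t$. Also $\ip{f_y}{e_x}\ne0$ implies $\bar x(y)>x$, and hence $(\bar x(y),\bar y(x))\notin\cY_t$.
\item[(d)] Let $v^*$ be the coordinate functional of $v$. It has type $(x_v,y_v)$. We have $\1=\sum_{v,v'}\ip v{v'}\,(v^*)^\dagger v'^*$, and the lower bound on the Gram matrix gives $\sum_v(v^*)^\dagger v^*\le2\cdot\1$.
\end{enumerate}

\begin{lemma}[Addition]\label{lem:add}
For $0\le t<N$ there is a graded channel from $\cM_t\otimes\cB$ to $\cM_{t+1}$.
\end{lemma}

\begin{proof}
By (b) and Lemma~\ref{lem:complete}, it suffices to find a graded contraction $K$ satisfying \eqref{eq:pattern} on $\cY_{t+1}$. By (d) and Lemma~\ref{lem:block}, the identity on $\cM_t\otimes\cB$ is
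\begin{equation}\label{eq:identity}
\1=\sum_{i,j}\sum_{v,v'}\ip v{v'}\,(v^*\otimes A_i)^\dagger\,\Gamma_{ij}\,(v'^*\otimes B_j).
\end{equation}
For given $i,j$, call $(v,v')$ \emph{critical} if $(x_v+i,y_{v'}+j)\in\cY_{t+1}$. After multiplication by $U_x$ on the left and $W_y$ on the right, a term of \eqref{eq:identity} vanishes unless $x_v+i\le x$ and $y_{v'}+j\le y$. So only critical terms matter in \eqref{eq:pattern}.

\emph{Step 1: factorising the coefficients.} Fix $i,j$ and put $r_0=e^{(g(i,j)-\Delta)/2}$. We claim that there are vectors $p_v,q_{v'}$ in an auxiliary space with $\|p_v\|^2,\|q_{v'}\|^2\le Pr_0$ and
\begin{equation}\label{eq:factor}
\ip{p_v}{q_{v'}}=\frac{\ip v{v'}}{G_{t+1}(x_v+i,y_{v'}+j)}\qquad\text{for all critical }(v,v').
\end{equation}
Since $c_t(x+z,y+z)=c_t(x,y)-z$, the formula
\[
r(x-y)=\exp\tfrac12\big[c_{t+1}(x+i,y+j)-c_t(x,y)\big]
\]
defines a function of one real variable. By \eqref{eq:sub}, $0<r\le r_0$.

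The derivative of $c_t$ in $x$ is minus the unique maximiser in \eqref{eq:ct}. The functions of $\nu$ maximised in $c_t(x,y)$ and $c_{t+1}(x+i,y+j)$ both have second derivative at most $-2N$. Their difference has Lipschitz constant at most $C_0k+L\le2L$. If their maximisers are a distance $\delta$ apart, comparing the values at these two points gives $2N\delta^2\le2L\delta$. Hence $|r'|\le r_0L/(2N)$.

Restrict $r$ to $[-NL,NL]$ and extend it by reflection to a Lipschitz function of period $4NL$, with Fourier coefficients $\hat r_l$. By Cauchy--Schwarz and Parseval,
\[
\sum_l|\hat r_l|\le r_0+\frac{2NL}{\pi}\Big(\sum_{l\ne0}l^{-2}\Big)^{1/2}\sup|r'|\le(1+L^2)\,r_0 .
\]
Note that $N$ has cancelled. Splitting each term of the Fourier series into two factors of equal modulus gives $r(x-y)=\ip{p_{e_x}}{q_{f_y}}$, with squared norms at most $(1+L^2)r_0$. Only finitely many vectors occur, so they span a finite-dimensional space. Put $p_{f_y}=q_{e_x}=0$. By (c), equation \eqref{eq:factor} now holds for all critical pairs with $c_t(x_v,y_{v'})>0$.

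By \eqref{eq:sub} and $g(i,j)\le C_0k$, the remaining critical pairs satisfy $-C_0k<c_t(x_v,y_{v'})\le0$. By the slope bound on $c_t$ and (a), each $v$ occurs as the first member of at most $2k(L+1)$ such pairs, and likewise for second members. For these pairs the right-hand side of \eqref{eq:factor} has modulus at most $6kr_0$, again by \eqref{eq:sub}. The present left-hand side has modulus at most $r_0$. For each such pair add a new coordinate, on which only $p_v$ and $q_{v'}$ are nonzero, with entries of equal modulus chosen to correct the discrepancy. This adds at most $2k(L+1)(6k+1)r_0$ to each squared norm, which proves the claim.

\emph{Step 2: the contraction.} Write $\Gamma_{ij}=S^\dagger S'$ with $\|S\|^2=\|S'\|^2=\|\Gamma_{ij}\|$. Denote the basis vectors of $\cM_{t+1}$ by $\tilde e_x,\tilde f_y$, and define
\[
K_{ij}=\sum_v\tilde e_{x_v+i}\otimes p_v\otimes S(v^*\otimes A_i)+\sum_{v'}\tilde f_{y_{v'}+j}\otimes q_{v'}\otimes S'(v'^*\otimes B_j).
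\]
Terms whose index is out of range are omitted; they belong to no critical pair.

The operator $v^*\otimes A_i$ has type $(x_v+i,y_v+j_i)$. At this point $c_{t+1}\le0$, by \eqref{eq:sub}, Lemma~\ref{lem:block} and \eqref{eq:Delta}. So this type is coordinatewise at least the label of $\tilde e_{x_v+i}$. The second sum is symmetric. Thus every summand of $K_{ij}$ has the form $\tilde v\otimes\Phi$, where $\tilde v$ is a basis vector of $\cM_{t+1}$ and $\Phi$ has type $(x_{\tilde v},y_{\tilde v})$. In particular $K_{ij}$ is graded.

The $\tilde e_x$ are orthonormal, and by (a) each occurs at most $2k$ times. By Cauchy--Schwarz and (d), the first sum therefore has squared norm at most
\[
2k\cdot Pr_0\cdot\|\Gamma_{ij}\|\cdot2\le32kPe^{-\Delta/2}.
\]
The same holds for the second sum, so $\|K_{ij}\|^2\le128kPe^{-\Delta/2}=(L+1)^{-2}$. Let $Kh=\bigoplus_{i,j}K_{ij}h$, with the direct sum taken in the auxiliary space. Then $K$ is a graded contraction.

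Finally, $K^\dagger K=\sum_{i,j}K_{ij}^\dagger K_{ij}$ is a sum of terms $\ip{\tilde v}{\tilde v'}\Phi^\dagger\Phi'$. Between $U_x$ and $W_y$ with $(x,y)\in\cY_{t+1}$, such a term vanishes unless $(x_{\tilde v},y_{\tilde v'})\in\cY_{t+1}$. By (c), this leaves only the terms with $\tilde v=\tilde e_{x_v+i}$ and $\tilde v'=\tilde f_{y_{v'}+j}$ for critical $(v,v')$. By \eqref{eq:factor} they equal the critical terms of \eqref{eq:identity}. Hence \eqref{eq:pattern} holds.
\end{proof}

We can now prove the achievability part of the main result, first in a stronger finite form.

\begin{theorem}\label{thm:finite}
Let $\rho\sigma\ne0$. There is $C=C(\rho,\sigma)$ such that for all $k\ge3$ and $N\ge1$ some $(Nk,m)$-protocol with $m\le Nk^C$ satisfies
\begin{equation}\label{eq:finite}
Z_\nu(\omega_\rho\|\omega_\sigma)\le k^{CN}\,Z_\nu(\rho\|\sigma)^{Nk}\qquad\text{for all }\nu\in[1/k,1-1/k].
\end{equation}
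\end{theorem}

\begin{proof}
The set $\cY_0$ is empty, so $X=Y=0$ on $\cM_0$. Start in the state $e_0$. Collect each block of $k$ copies in $\cB$, and add it to the counter by Lemma~\ref{lem:add}. The total memory dimension never exceeds $2(NL+1)D_k$.

By \eqref{eq:moment} and \eqref{eq:block}, the final states satisfy $\Tr\omega_\rho e^X\le D_k^N$ and $\Tr\omega_\sigma e^Y\le D_k^N$. A positive operator is bounded by its trace times the identity, so $\omega_\rho\le D_k^Ne^{-X}$ and $\omega_\sigma\le D_k^Ne^{-Y}$. The powers $\nu$ and $1-\nu$ are operator monotone, and therefore
\[
Z_\nu(\omega_\rho\|\omega_\sigma)\le D_k^N\sum_{x,y=0}^{NL}e^{-\nu x-(1-\nu)y}\Tr U_xW_y .
\]
The lower bound on the Gram matrix gives $U_x\le2\sum_{x_v\le x}\kb v$, and similarly for $W_y$. By (c), all pairs of basis vectors satisfy $|\ip v{v'}|^2\le e^{-c_N(x_v,y_{v'})}$. Since $c_N$ is decreasing,
\[
\Tr U_xW_y\le16(NL+1)^2e^{-c_N(x,y)} .
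\]
For $\nu\in J$ we have $c_N(x,y)+\nu x+(1-\nu)y\ge N(k\psi(\nu)-\Delta-1)$. Consequently
\[
Z_\nu(\omega_\rho\|\omega_\sigma)\le16(NL+1)^4\,(D_ke^{\Delta+1})^N\,e^{-Nk\psi(\nu)} .
\]
Since $NL+1\le(L+1)^N$, and $L$, $D_k$ and $e^\Delta$ are bounded by fixed powers of $k$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Orthogonal states are distinguished perfectly with one copy and one bit, so assume $\rho\sigma\ne0$. Choose $k=k(n)\to\infty$ with $k\le\sqrt n$ and $k^C\le m/n$. Apply Theorem~\ref{thm:finite} with $N=\lfloor n/k\rfloor$ and discard the remaining copies. For every $\nu\in(0,1)$ this gives
\[
\liminf_{n\to\infty}-\tfrac1n\log Z_\nu(\omega_\rho\|\omega_\sigma)\ge\psi(\nu).
\]
By \eqref{eq:QZ}, $\liminf-\frac1n\log Q^{(s)}(\omega_\rho\|\omega_\sigma)\ge\xi_s(\rho\|\sigma)$ for every $s>0$. A test on the memory induces a test on the $n$ copies, so \eqref{eq:xi} gives the matching upper bound.
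\end{proof}

\begin{remark}
\normalfont For noncommuting $\rho,\sigma$, no classical memory of any size can satisfy \eqref{eq:finite} for large $k$. If $\omega_\rho$ and $\omega_\sigma$ commute, monotonicity of the fidelity gives $Z_{1/2}(\omega_\rho\|\omega_\sigma)\ge\|\sqrt\rho\sqrt\sigma\|_1^{Nk}$, whereas $\|\sqrt\rho\sqrt\sigma\|_1>Z_{1/2}(\rho\|\sigma)$.
\end{remark}

\section{$s$-hypothesis testing with sublinear memory}\label{sec:below}

Let $\rho\ne\sigma$ have the same support. Call $(n,m,a,b)$ \emph{achievable} if some $(n,m)$-protocol followed by a test has $\alpha\le e^{-a}$ and $\beta\le e^{-b}$. Define
\[
\kappa=\lim_{z\to\infty}\ \sup\Big\{\frac{ab}{nm}\ \Big|\ (n,m,a,b)\text{ is achievable},\ a,b\ge z\Big\}.
\]
Lemma~\ref{lem:area} gives $\kappa\le\cA(\rho,\sigma)$. Counting the outcomes of a binary measurement that distinguishes $\rho$ from $\sigma$ achieves $(n,n+1,cn,cn)$ for some $c>0$, so $\kappa>0$. We show that a protocol whose ratio $ab/(nm)$ is close to $\kappa$ can be rescaled to any $s$ and any admissible $n,m$. The tool is series and parallel repetition in the manner of \cite{MS}.

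\begin{lemma}\label{lem:repeat}
If $(n,m,a,b)$ is achievable with $a,b\ge0$, then for all integers $1\le j\le T$ so are
\begin{gather}
\big(Tn,\ jm+1,\ j(a-\log(eT/j)),\ (T-j)b-T\log2\big),\label{eq:rule1}\\
(Tn,\ m+1,\ a-\log T,\ Tb),\qquad(Tn,\ m+1,\ Ta,\ b-\log T).\label{eq:rule2}
\end{gather}
\end{lemma}

\begin{proof}
Run the protocol $T$ times, and decide for $\sigma$ exactly when at least $j$ runs do. The memory is the direct sum of $j$ copies of the old memory, indexed by the number of such runs so far, and one absorbing state. The errors are at most $\binom Tje^{-ja}$ and $2^Te^{-(T-j)b}$, which gives \eqref{eq:rule1}. For $j=1$ they are at most $Te^{-a}$ and $e^{-Tb}$. Exchanging the hypotheses gives the last rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
For any protocol, $(n,m,sB,B)$ is achievable with $B=-\log Q^{(s)}(\omega_\rho\|\omega_\sigma)$. Given $\delta>0$, the definition of $\kappa$ shows that $sB^2\le(\kappa+\delta)nm$ once $B$ exceeds a constant. This proves the upper bound.

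For the lower bound, fix a small $\delta>0$ with $1/\delta\in\N$. Choose an achievable $(n_0,m_0,a_0,b_0)$ with
\[
a_0b_0\ge(1-\delta)\kappa n_0m_0,\qquad\delta a_0\ge\log(e/\delta),\qquad\delta b_0\ge1 .
\]
Apply \eqref{eq:rule1} with $j=\lfloor(1-\delta)m/m_0\rfloor$ and $T=j/\delta$. We obtain an achievable $(n_1,m_1,a_1,b_1)$ with
\[
n_1=jn_0/\delta,\quad m_1\le(1-\delta)m+1,\quad a_1=(1-\delta)ja_0,\quad b_1=(1-2\delta)jb_0/\delta .
\]
For large $m$ it satisfies $a_1b_1/n_1\ge(1-6\delta)\kappa m$. Now define $B$ by
\[
sB^2=\frac{1-6\delta}{(1+2\delta)^2}\,\kappa nm .
\]
Both $a_1$ and $b_1$ are of order $m$, and $B/m\to\infty$. Let $R$ be the power of two with $R\le\delta\min\{sB/a_1,B/b_1\}<2R$, and put
\[
T_a=\Big\lceil\frac{(1+\delta)sB}{Ra_1}\Big\rceil\le\frac{(1+2\delta)sB}{Ra_1},\qquad
T_b=\Big\lceil\frac{(1+\delta)B}{Rb_1}\Big\rceil\le\frac{(1+2\delta)B}{Rb_1}.
\]
These integers stay bounded as $n\to\infty$. Applying the two rules \eqref{eq:rule2} with $T_b$ and $T_a$ gives a protocol with $T_aT_bn_1$ copies, memory $m_1+2$, and
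\[
a=(1-o(1))T_aa_1,\qquad b=(1-o(1))T_bb_1 .
\]

It remains to multiply $a$ and $b$ by $R$. Let $z=\min\{a,b\}$. Applying both rules \eqref{eq:rule2} with the same $T\le2^{\sqrt z}$ multiplies the number of copies by $T^2$ and adds $2$ to the memory dimension. It multiplies $a$ and $b$ by at least $T(1-z^{-1/2})$. Repeat this with $T=2^{\lfloor\sqrt z\rfloor}$ for the current $z$, using a smaller power of two at the last stage so that the product of the $T$'s is $R$. The initial $z$ tends to infinity, and every full stage replaces $z$ by at least $2^{\sqrt z}$. So there are $O(\log^*n)$ stages, and the product of the factors $1-z^{-1/2}$ is $1-o(1)$.

For large $n$ the final protocol has $a\ge sB$ and $b\ge B$. Its memory dimension is at most $(1-\delta)m+O(\log^*n)\le m$, and the number of copies it uses is
\[
R^2T_aT_bn_1\le(1+2\delta)^2sB^2\,\frac{n_1}{a_1b_1}\le n .
\]
By \eqref{eq:minimax}, $Q^{(s)}_{n,m}\le e^{-B}$. Letting $\delta\to0$ completes the proof.
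\end{proof}

\appendix
\section{The asymmetric endpoint}\label{app:stein}

When the type I error is constant, Lemma~\ref{lem:area} gives only $-\log\beta=O(nm)$. To gain a factor $\log n$ we use a second divergence. For states $\omega,\tau$ with the same support, let $F=F_{\omega,\tau}$ and put
\[
H=\frac F{1-F},\qquad H^*(u)=\max_{\ell}\,[u\ell-H(\ell)],\qquad
\cS(\omega,\tau)=\int_0^1\frac{H^*(u)-(u\log u-u)}{u^2}\,du .
\]
The maximum exists for $u>0$, because $H\ge0$ and $H$ grows exponentially as $\ell\to\infty$. Since $F\le\theta$, we have $H(\ell)\le e^\ell$, with equality if $\omega=\tau$. So the integrand is nonnegative and $\cS(\omega,\omega)=0$. Monotonicity of $F$ shows that $\cS$ does not increase under channels.

\begin{lemma}\label{lem:S}
Let $\rho,\sigma$ have the same support. There is $C=C(\rho,\sigma)$ such that $\cS(\omega\otimes\rho,\tau\otimes\sigma)\le\cS(\omega,\tau)+Cm$ for all states $\omega,\tau$ with the same support and rank at most $m$.
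\end{lemma}

\begin{proof}
Let $F_0=F_{\omega,\tau}$, $F_1=F_{\omega\otimes\rho,\tau\otimes\sigma}$ and $F_t=(1-t)F_0+tF_1$ for $t\in[0,1]$. Each $F_t$ has the form \eqref{eq:atoms} with $m'\le(d+1)m$ distinct points $\ell_i$. Primes on functions denote derivatives in $\ell$.

Put $\chi=\theta'-\theta''=2\theta^2(1-\theta)$. By \eqref{eq:tails}, $\theta-F_{\rho,\sigma}$ is at most a constant times $\chi$. By \eqref{eq:conv}, $F_0-F_1$ is then at most the same constant times $F_0'-F_0''$. Moreover $\chi(\ell)\le e^{2|z|}\chi(\ell-z)$, and $F_t$ is a mixture of translates of $F_0$ by amounts bounded in terms of $\rho,\sigma$. Hence $F_0-F_1\le C_1(F_t'-F_t'')$ with $C_1=C_1(\rho,\sigma)$. For $H_t=F_t/(1-F_t)$ this gives
\[
-\partial_tH_t\le C_1\frac{F_t'-F_t''}{(1-F_t)^2}\le C_1\big(H_t'-H_t''+2(H_t')^2\big).
\]
Let $r=H_t''/H_t'$. For fixed $u$ the maximisers in $H_t^*(u)$ stay in a compact set. So $t\mapsto H_t^*(u)$ is Lipschitz, and for almost every $t$ its derivative is $-\partial_tH_t(\ell_u)$, where $\ell_u$ is any maximiser. There $H_t'=u$ and $r\ge0$. Thus
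\begin{equation}\label{eq:envelope}
\frac{\partial_tH_t^*(u)}{u^2}\le C_1\Big(2+\frac{1-r(\ell_u)}{u}\Big).
\end{equation}

As a function of $\lambda=e^\ell$, the expression $1-F_t=\sum_ip_ie^{\ell_i}/(\lambda+e^{\ell_i})$ has $m'$ negative poles with positive residues. It has exactly one zero between consecutive poles, its derivative is negative there, and it has no other zeros. Partial fractions for its reciprocal, together with $H_t=0$ at $\lambda=0$, give
\[
H_t(\ell)=\gamma_0e^\ell+\sum_{j=1}^{m'-1}\gamma_j\,\theta(\ell-z_j),\qquad\gamma_j>0 .
\]
Let $h_j$ be the derivative of the $j$-th summand and let $r_j=h_j'/h_j$. Then $r_0=1$ and $r_j=1-2\theta(\ell-z_j)$ for $j\ge1$. In all cases $r_j'=-(1-r_j^2)/2$. The function $r=\sum_jr_jh_j/H_t'$ takes values in $[-1,1]$ and tends to $1$ at both ends of the line. Differentiating it gives
\[
1-r^2=r'+\frac32\sum_j\frac{h_j}{H_t'}(1-r_j^2)\le r'+6\sum_{j\ge1}\theta'(\ell-z_j).
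\]
Therefore $\int(1-r^2)\,d\ell\le6m'$. Bound $(1-r(\ell_u))/u$ by the sum of $(1-r)/H_t'$ over all $\ell$ with $H_t'(\ell)=u$ and $r(\ell)\ge0$. By change of variables, the integral of this sum over $u$ is at most
\[
\int_{\{r\ge0\}}(1-r)\,r\,d\ell\le\frac12\int(1-r^2)\,d\ell\le3m' .
\]
Integrating \eqref{eq:envelope} over $u$ and $t$ shows that $\cS$ increases by at most $C_1(2+3(d+1)m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
By Lemma~\ref{lem:S}, every $(n,m)$-protocol has $\cS(\omega_\rho,\omega_\sigma)\le Cnm$. Suppose that a test has $\alpha\le\eps$ and $\beta\le e^{-b}$. Put $\ell_0=b+\log\frac{1-\eps}2$ and $h=\frac{1+\eps}{1-\eps}$. By \eqref{eq:Ftest}, $H(\ell_0)\le h$. If $\ell_0\ge h$, then
\[
Cnm\ge\int_{h/\ell_0}^1\frac{u\ell_0-h}{u^2}\,du\ge\ell_0\log\frac{\ell_0}{eh}.
\]
So either $\ell_0\le eh\sqrt n$ or $\ell_0\le2Cnm/\log n$. In both cases $b=O(nm/\log n)$, which is the converse.

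Now let $m/\log n\to\infty$. Choose $n_1$ with $n_1/\log n\to\infty$ and $n_1=o(\min\{m,n\})$, and fix $s>0$. By Theorem~\ref{thm:main}(i), $(n_1,m-1,sB,B)$ is achievable with $B=n_1(\xi_s-o(1))$, and $\xi_s>0$ because $\rho\neq\sigma$. Apply the first rule in \eqref{eq:rule2} with $T=\lfloor n/n_1\rfloor$. The resulting $(n,m)$-protocol has $\alpha\le ne^{-sB}\to0$ and $\beta\le e^{-n(\xi_s-o(1))}$. Letting $s\to0$ gives $\liminf-\frac1n\log\beta_{\eps,n,m}\ge D(\rho\|\sigma)$. The reverse inequality follows from the quantum Stein lemma \cite{HP,ON}.
\end{proof}

\end{document}
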